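# The Exact Range of Distribution-free Change-point Detection with Nearest-Neighbor Ranks for High-dimensional Spherical $t$ Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RING-CPD test of Zhou and Chen scans graph-induced ranks for a change-point, and its analytic $p$-values come from a Gaussian null limit. We determine exactly when this limit holds for spherical multivariate $t_\nu$ observations of dimension $d\asymp n^\gamma$, $\gamma>0$, on the Euclidean nearest neighbor graph with $k\asymp n^\lambda$ neighbors, $0<\lambda<1$. It holds if and only if $\nu\ge2$ and $d=O(k^2)$. Every fixed smooth function of the ranks has the same range. For $\nu<2$ and $\gamma\le\min(2\lambda,2/\nu)$, we derive the true limit. Its non-Gaussian part carries the fraction $1-2^{\nu/2-1}$ of the variance of the weighted statistic, whichever smooth function is used. The unweighted graph fails throughout the range in which the ranks succeed.

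## I. Introduction

Given a sequence of independent observations, a change-point test is much easier to use if its critical value does not depend on their distribution. Scan statistics on similarity graphs have this property asymptotically, under conditions on the graph [1]–[3]. Zhou and Chen [4] weighted the edges by the graph-induced ranks of [5] and proved a Gaussian null limit for the resulting test, RING-CPD, under six conditions on the rank matrix. They recommend the $k$-nearest neighbor graph ($k$-NNG) with $k=[n^{0.65}]$. Heavy tails are a main motivation for the method, and they report large gains in power for high-dimensional $t$ and Cauchy data. Those power comparisons use permutation $p$-values.

The conditions for a Gaussian limit have been weakened in several directions. Dense unweighted graphs are treated in [6]. Moment characterizations for edge counts, with sharp conditions on $k$ in fixed dimension, are given in [7]. The 1-NNG on Gaussian data with $d\asymp\log n$ is analyzed in [8].

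The closest work is that of Wu, Cai, Chen and Zhou [9]. They reduce the six conditions to two: the doubly centered weight matrix has no dominant eigenvalue, as in de Jong's theorem [10], and no centered degree dominates. They point out that heavy tails can violate the first condition, and they justify a spectral approximation when boundedly many eigenvalues persist. General limits of quadratic forms are described in [11]. These criteria concern the realized matrix. To our knowledge, it has not been determined which tails, dimensions and values of $k$ satisfy them.

We settle this question for the spherical $t$ family with polynomially growing $d$ and $k$. In one direction, the theorem of [4] can be improved: its conclusion holds for $\nu\ge2$ and $d=O(k^2)$, although its first condition fails there. In the other direction, the conclusion is false for all remaining parameters, including Cauchy data in every polynomially growing dimension. Thus the ranks are bounded, but their null limit still depends on a tail condition, and no fixed smooth reweighting removes this dependence.

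Section II defines the statistics. Section III gives the exact range, the non-Gaussian limit, its tail probabilities, and the comparison with the unweighted graph. Section IV discusses the scope of the results. All proofs are in the Supplement.

## II. Method

We work under the null hypothesis. The observations $y_1,\dots,y_n$ are i.i.d. $Mt_\nu(\mathbf 0_d,\mathbf I_d)$, the law of a standard Gaussian vector divided by an independent $\sqrt{\chi^2_\nu/\nu}$. The case $\nu=1$ is the multivariate Cauchy law. Throughout,
$$d\asymp n^\gamma,\qquad k\asymp n^\lambda,\qquad\text{with }\nu>0,\ \gamma>0,\ 0<\lambda<1\text{ fixed}.\tag{1}$$

For $i\ne j$, let $r_{ij}=\#\{l\ne i,j:\|y_l-y_i\|<\|y_j-y_i\|\}$. Given a *score* $\phi$, define
$$R_{ij}=\phi(r_{ij}/k),\qquad R_{ii}=0 .$$
We call $\phi$ *smooth* if it does not depend on $n$, is continuously differentiable on $[0,1]$, vanishes on $[1,\infty)$, and is not identically zero. The smooth score $\phi(x)=(1-x)_+$ gives the graph-induced ranks of [4], divided by $k$. The score $\mathbf 1_{[0,1)}$ is not smooth. It gives the unweighted directed $k$-NNG of [3].

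Following [4], put $U_1(t)=\sum_{i,j\le t}R_{ij}$, $U_2(t)=\sum_{i,j>t}R_{ij}$, and
$$U_w(t)=\tfrac{n-t-1}{n-2}U_1(t)+\tfrac{t-1}{n-2}U_2(t),\qquad U_{\rm diff}(t)=U_1(t)-U_2(t).$$
Let $Z_w(t)$ and $Z_{\rm diff}(t)$ be these quantities standardized under the permutation null distribution, and zero if the variance vanishes. For fixed $0<u_0<u_1<1$, the scan statistic is the maximum of $M_R(t)=\max(Z_w(t),|Z_{\rm diff}(t)|)$ over $u_0n\le t\le u_1n$.

For $u\le u'$, set
$$\Gamma(u,u')=\Gamma(u',u)=\sqrt{\frac{u(1-u')}{u'(1-u)}} .$$
The limit obtained in [4] consists of independent centered Gaussian processes $Z_w^*$ and $Z^*_{\rm diff}$, with covariances $\Gamma^2$ and $\Gamma$ respectively.

We write $(Z_w,Z_{\rm diff})\Rightarrow$ for weak convergence, in probability, of the permutation law of $u\mapsto(Z_w(\lfloor nu\rfloor),Z_{\rm diff}(\lfloor nu\rfloor))$ in the Skorokhod space on $[u_0,u_1]$. Since the data are exchangeable, this implies unconditional convergence.

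## III. Asymptotic properties of the scan statistics

### A. The range of the Gaussian limit

**Theorem 1.** *Assume (1), and let $\phi$ be any smooth score.*

1. *If $\nu\ge2$ and $\gamma\le2\lambda$, then $(Z_w,Z_{\rm diff})\Rightarrow(Z_w^*,Z^*_{\rm diff})$.*
2. *If $\nu<2$ or $\gamma>2\lambda$, then $Z_w(\lfloor nu\rfloor)$ converges in distribution to $N(0,1)$ for at most four values of $u\in(0,1)$. In particular, the conclusion of part 1 fails.*

The proof is in Supplements S3 and S4. For the recommended $k=[n^{0.65}]$, the Gaussian limit therefore holds exactly when $\nu\ge2$ and $\gamma\le1.3$.

**Remark 1.** Condition (1) of [4, Theorem 1] fails for all the parameters in (1), while the degree condition of [9] always holds (Supplement S2). Our proof shows that the eigenvalue condition of [9] holds exactly in the range of part 1.

**Remark 2.** Points near the center become hubs [12]. Here a typical observation ranks its neighbors almost in the order of their norms. The statistic $Z_w$ cancels this common ranking and depends only on departures from it. In the range of part 1, the departures behave like noise. For $\nu<2$, they can be dominated by remote observations, which all distort the ranking in a similar way. For $\gamma>2\lambda$, they can be dominated by the same close pairs being exchanged in many rows, or by the fact that a hub cannot rank itself.

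### B. The null distribution under heavier tails

Let $\psi(x)=\phi(e^x)$, let $N$ be standard normal, and define
$$g(\sigma,x,w)=\psi(x+\sigma^2/2-\sigma w)-\psi(x),\qquad K(\sigma,x)=\mathbb E\,g(\sigma,x,N).$$
Put $\mu(d\sigma)=\sigma^{-\nu-1}d\sigma$ on $(0,\infty)$ and $\Lambda(dx)=e^xdx$ on $\mathbb R$. For $\nu<2$, the constant $V=\iint\mathbb E\,g(\sigma,x,N)^2\,d\Lambda\,d\mu$ is finite and positive. Write the singular value decomposition in $L^2(\mu)\otimes L^2(\Lambda)$ as
$$K/\sqrt V=\sum_l\kappa_l\,f_l\otimes\tilde f_l,\qquad\kappa_1\ge\kappa_2\ge\cdots .$$

**Theorem 2.** *Assume (1) with $\nu<2$ and $\gamma\le\min(2\lambda,2/\nu)$, and let $\phi$ be any smooth score. Then $(Z_w,Z_{\rm diff})\Rightarrow(Z_w^{(\nu)},Y)$, where*
$$Z_w^{(\nu)}(u)=2^{(\nu-2)/4}Z_w^*(u)+\sum_{l\ge1}\kappa_lX_l(u)\tilde X_l(u).$$
*The $X_l$ and $\tilde X_l$ are independent copies of $Z^*_{\rm diff}$, independent of $Z_w^*$. The process $Y$ is a further copy, jointly Gaussian with these and independent of $Z_w^*$ and the $X_l$. Its covariance with $\tilde X_l$ is $\Gamma\,\langle\psi,\tilde f_l\rangle_\Lambda/\|\psi\|_\Lambda$. Every $\kappa_l$ is positive, and*
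$$\sum_l\kappa_l^2=1-2^{\nu/2-1}.$$

The proof is in Supplement S5. For Cauchy data, the non-Gaussian part carries $1-2^{-1/2}\approx29\%$ of the variance, for every smooth score.

**Remark 3.** The law of $Z_w^{(\nu)}$ is symmetric, so the discrepancy is not one of skewness. The proof also shows that infinitely many eigenvalues of the normalized, doubly centered rank matrix persist. This example therefore lies outside the assumptions of the spectral approximation in [9, Theorem 2] as well.

### C. Tail probabilities

Let $b_\alpha$ be the upper $\alpha$-quantile of $\sup_{u_0\le u\le u_1}\max(Z_w^*(u),|Z^*_{\rm diff}(u)|)$.

**Corollary 1.** *Under the assumptions of Theorem 2, the law of $Z_w^{(\nu)}(u)$ determines $\nu$. Moreover, there is a constant $C=C(\nu,\phi,u_0,u_1)$ such that, for $0<\alpha\le1/2$,*
$$\liminf_{n\to\infty}\mathbb P\Big(\max_{u_0n\le t\le u_1n}M_R(t)>b_\alpha\Big)\ge\exp\big(-C\sqrt{\log(1/\alpha)}\big).$$

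As $\alpha\to0$, the limiting size thus decreases more slowly than any power of the nominal level.

### D. Comparison with the unweighted graph

**Theorem 3.** *Assume (1) with $\nu>1$ and $\gamma\le2\lambda$, and let $\phi=\mathbf 1_{[0,1)}$. Then the conclusion of part 2 of Theorem 1 holds.*

The proof is in Supplement S6. The theorem covers the whole range of part 1 of Theorem 1. In that range, weighting the edges by ranks turns a statistic without the Gaussian limit into one that has it.

## IV. Discussion

In this family, ranks improve the null calibration of the unweighted $k$-NNG, and no other fixed smooth score enlarges the range of the Gaussian limit. Permutation $p$-values remain valid for all parameters.

The results are asymptotic, and we make no claim about the error at a particular $n$ or at level $0.05$. We have not treated other scatter matrices or minimum spanning trees. Where Theorem 2 does not apply, we prove that the Gaussian limit fails without identifying what replaces it.

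## Supplement

The constants $c,C>0$ may change between occurrences, and $n$ is large. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Statements about deterministic arrays are applied to random arrays along almost surely convergent subsequences.

### S1. Reduction to quadratic forms

Let $\Pi$ be the orthogonal projection onto the symmetric matrices with zero diagonal and zero row sums. If $\mathbf S$ is symmetric with zero diagonal, then $\mathbf S-\Pi\mathbf S$ has off-diagonal entries $a_i+a_j$ for some vector $\mathbf a$. Its squared norm equals both $2(n-2)\|\mathbf a\|^2+2(\sum a_i)^2$ and $2\mathbf a^{\sf T}\mathbf S\mathbf 1$. Hence
$$2(n-2)\|\mathbf a\|^2\le\|\mathbf S-\Pi\mathbf S\|_F^2\le\min\Big(\|\mathbf S\|_F^2,\ \frac{2\|\mathbf S\mathbf 1\|^2}{n-2}\Big).\tag{2}$$

Put $\mathbf A=\Pi\mathbf R$. Let $\mathbf v$ be the vector of centered column sums of $\mathbf R$, scaled to unit length. Entries of the form $a_i+a_j$ add a permutation-invariant constant to $U_w$, and the row sums of $\mathbf R$ are equal. Therefore the centered $U_w(t)$ is $Q_t=\sum_{i,j\le t}A_{ij}$, and the centered $U_{\rm diff}(t)$ is proportional to $P_t=\sum_{i\le t}v_i$.

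Generate the permutation by sorting i.i.d. uniform variables $T_i$, and put
$$e_i(u)=\frac{\mathbf 1(T_i\le u)-u}{\sqrt{u(1-u)}} .$$

**Lemma 1.** *For fixed $u$, uniformly in $\mathbf A\ne0$ and $\mathbf v$,*
$$Z_w(\lfloor nu\rfloor)=\frac{\mathbf e(u)^{\sf T}\mathbf A\mathbf e(u)}{\sqrt2\|\mathbf A\|_F}+o_{L^2}(1),\qquad Z_{\rm diff}(\lfloor nu\rfloor)=\mathbf v^{\sf T}\mathbf e(u)+o_{L^2}(1).$$
*If the finite-dimensional distributions converge to those of a continuous process, then the processes converge weakly.*

*Proof.* We use the martingale structure noted in [9]. Given the first $t$ indices, the zero row sums give $\mathbb E(Q_{t+1}-Q_t)=-2Q_t/(n-t)$. Thus $Q_t/\{(n-t)(n-t-1)\}$ is a martingale, and so is $P_t/(n-t)$. With the variances from [4, Lemma 1], this gives, for $s\le t$,
$$\mathbb EQ_sQ_t=\frac{2s(s-1)(n-t)(n-t-1)}{n(n-1)(n-2)(n-3)}\|\mathbf A\|_F^2,\qquad\mathbb EP_sP_t=\frac{s(n-t)}{n(n-1)} .$$
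The increments of $Q/\|\mathbf A\|_F$ and $P$ therefore have second moments at most $C|t-s|/n$.

The count $n_u=\#\{i:T_i\le u\}$ is independent of the permutation, and $\mathbb E|n_u-nu|\le\sqrt n$. Also, $Q_{n_u}=u(1-u)\mathbf e^{\sf T}\mathbf A\mathbf e$ and $P_{n_u}=\sqrt{u(1-u)}\,\mathbf v^{\sf T}\mathbf e$. This proves the first claim.

For the second, apply Aldous's theorem [14, Proposition 1.2] to each rescaled martingale. It states that martingales which are uniformly integrable at each time, and converge in finite-dimensional distributions to a continuous process, converge weakly. ∎

**Lemma 2.** *Let $\mathbf B$ be symmetric with zero diagonal, with $\|\mathbf B\|\to0$ and $2\|\mathbf B\|_F^2\to\varsigma^2$. Let finitely many vectors $\mathbf w_l$ satisfy $\|\mathbf w_l\|_\infty\to0$ and $\mathbf w_l^{\sf T}\mathbf w_{l'}\to\Sigma_{ll'}$. Then $(\mathbf e^{\sf T}\mathbf B\mathbf e,(\mathbf w_l^{\sf T}\mathbf e)_l)$ converges in finite-dimensional distributions to $(\varsigma Z_w^*,(Y_l)_l)$. Here $(Y_l)$ is centered Gaussian with covariances $\Sigma_{ll'}\Gamma$, and is independent of $Z_w^*$.*

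*Proof.* This is the usual replacement argument [15]. Fix finitely many times, and replace the vectors $(e_i(u))_u$ one at a time by Gaussian vectors with the same covariance. The statistics are affine in each vector. For a test function with bounded third derivatives, the total error is at most
$$C\sum_i\Big(\sum_jB_{ij}^2\Big)^{3/2}+C\sum_{l,i}|w_{l,i}|^3\le C\|\mathbf B\|\|\mathbf B\|_F^2+o(1)\to0 .$$
After replacement, any linear combination of the statistics diagonalizes as $\sum_j\{a_j(N_j^2-1)+a_j'N_j\}$, with independent standard normal $N_j$ and $\max|a_j|\le C\|\mathbf B\|$. It is therefore asymptotically normal. The quadratic form has covariance $2\|\mathbf B\|_F^2\Gamma^2$ and is uncorrelated with the linear forms. ∎

**Lemma 3.** *If $Z_w(\lfloor nu\rfloor)\to N(0,1)$ in distribution for five values of $u$, then $\|\mathbf A\|/\|\mathbf A\|_F\to0$ in probability.*

*Proof.* Necessarily $\mathbb P(\mathbf A=0)\to0$, so we may condition on $\mathbf A\ne0$. Put $\mathbf B=\mathbf A/(\sqrt2\|\mathbf A\|_F)$. Given $\mathbf B$, the form $\mathbf e^{\sf T}\mathbf B\mathbf e$ has mean zero and variance one. Its sixth moment is bounded, by the Hanson–Wright inequality. By Lemma 1, its expected conditional fourth cumulant therefore tends to zero at the five values of $u$.

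The variable $e_i(u)$ has fourth cumulant $\theta=1/\{u(1-u)\}-6$ and squared third moment $\theta+2$. Expanding the fourth moment shows that the conditional fourth cumulant of the form is
$$8\theta^2\sum_{i,j}B_{ij}^4+48\theta\sum_i(\mathbf B^2)_{ii}^2+96(\theta+2)\sum_{i,j}B_{ij}^2(\mathbf B^2)_{ij}+48\operatorname{tr}\mathbf B^4 .$$
Five values of $u$ give at least three values of $\theta$. Hence every coefficient of the expectation of this quadratic polynomial tends to zero.

The leading coefficient gives $\mathbb E\sum B_{ij}^4\to0$. By Cauchy–Schwarz, the expectation of the third sum then tends to zero. The constant coefficient now gives $\mathbb E\operatorname{tr}\mathbf B^4\to0$. ∎

### S2. The rank matrix of $t$ data

**Coordinates.** Put $\rho_i=\|y_i\|/\sqrt d$ and $W_{ij}=\sqrt d\,\langle y_i,y_j\rangle/(\|y_i\|\|y_j\|)$. The $W_{ij}$ are independent of the radii. They are independent within a row, and pairwise independent over unordered pairs.

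Their common law $W$ is symmetric, has variance one, and satisfies $\mathbb Ee^{tW}\le e^{t^2/2}$. Its density is proportional to $(1-w^2/d)_+^{(d-3)/2}$. This density is at most $Ce^{-w^2/4}$ and converges to the standard normal density.

The density of $\rho_i^2$ is
$$f(x)=c_d\,x^{-\nu/2-1}\Big(1+\frac\nu{dx}\Big)^{-(d+\nu)/2},$$
where $c_d$ has a positive finite limit. Let $q$ be its $(k/n)$-quantile, and put $L=\log(n/k)$ and $h=1/(\log f)'(q)$. The derivative
$$(\log f)'(x)=\frac1x\Big\{\frac{\nu(d+\nu)}{2(dx+\nu)}-\frac\nu2-1\Big\}$$
decreases while it is positive, and is negative afterwards. For fixed $a>0$ we have $\log f(a/L)\sim-\nu L/(2a)$. Hence $q\sim\nu/(2L)$ and $h\sim\nu/(2L^2)$.

It follows that $f(q+hx)/f(q)$ is at most $e^x$, and converges to $e^x$ locally uniformly. Integrating over $x\le0$ gives $nhf(q)/k\to1$. Thus the points $\xi_j=(\rho_j^2-q)/h$ have intensity $kp_n(x)$, meaning $n$ times their density, where
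$$p_n(x)\le2e^x,\qquad p_n(x)\to e^x\ \text{locally uniformly}.\tag{3}$$

Define
$$\eta=\frac{2\sqrt q}{h\sqrt d}\sim\sqrt{\frac{8L^3}{\nu d}},\qquad\sigma_i=\eta\rho_i,\qquad m=2c_d\,n\eta^\nu .$$
If $\gamma\le2\lambda$, then $k\eta\to\infty$. If $\gamma>2\lambda$, then $k\eta\le n^{-c}$.

The intensity of the $\sigma_i$ is at most $m\sigma^{-\nu-1}$. It is at least $cm\sigma^{-\nu-1}$ for $\sigma\ge\eta/2$, and it is $(1+o(1))m\sigma^{-\nu-1}$ for $\sigma$ bounded away from zero.

Put $\omega_j=\rho_j/\sqrt q=(1+h\xi_j/q)^{1/2}$. Then $\|y_j-y_i\|^2/d=\rho_i^2+q+h\zeta_{ij}$, where
$$\zeta_{ij}=\xi_j-\sigma_i\omega_jW_{ij}.$$
So row $i$ ranks the $\zeta_{ij}$. Independent Gaussian displacements translate an exponential intensity, a fact familiar from competing particle systems [13]. This is the source of the shift $\sigma^2/2$ in $g$.

**Truncation.** Choose $\epsilon_n\to0$ slowly enough that the event
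$$\Omega=\Big\{\max_{i\ne j}|W_{ij}|\le3\sqrt{\log n},\quad\sup_{x\le2}\big|k^{-1}\#\{j:\xi_j\le x\}-e^x\big|\le\epsilon_n\Big\}$$
has probability tending to one. In rows with $\sigma_i\le L^{1/4}$, replace $\omega_j$ by $\min(\omega_j,2)$.

This leaves $\mathbf R$ unchanged on $\Omega$. Indeed, $\omega_j>2$ implies $\xi_j\ge\omega_jq/h$, so both versions of $\zeta_{ij}$ exceed $L$. Meanwhile, more than $k+1$ indices $l$ have $\xi_l\le1$, and for them $\zeta_{il}\le CL^{3/4}$. We use the truncated version from now on.

**Decomposition.** Let $r_j=\#\{l:\xi_l<\xi_j\}$ and $r^0_{ij}=r_j-\mathbf 1(\xi_i<\xi_j)$. Define matrices with zero diagonal by
$$D_{ij}=\phi(r_{ij}/k)-\phi(r^0_{ij}/k),\qquad F_{ij}=\phi(r^0_{ij}/k)-\phi(r_j/k).$$
Since $\Pi$ annihilates the matrix with entries $\phi(r_j/k)$,
$$\mathbf A=\Pi(\mathbf D+\mathbf F).$$
An entry $F_{ij}$ can be nonzero only if $r_i<r_j\le k$. Together with the truncation argument, this shows that on $\Omega$,
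$$R_{ji}=D_{ji}=F_{ji}=F_{ij}=0\quad\text{whenever }\rho_i\ge1/2\text{ and }\rho_j\le1.\tag{4}$$

Until S6, the score is smooth. Then $|F_{ij}|\le C/k$, so $\|\mathbf F\|_F\le C$. Write $\bar\sigma=\min(\sigma,1)$, and let $\mathbb E_\sigma$ denote expectation given $\sigma_i=\sigma$.

**Lemma 4.** *(a) For all $\sigma>0$,*
$$\mathbb E_\sigma\sum_jD_{ij}^2\le C(k\bar\sigma^2+\bar\sigma+n^{-2}).$$
*(b) For every bounded sequence $\sigma=\sigma_n$ with $k\sigma\to\infty$,*
$$\mathbb E_\sigma\sum_{j\ne i}\{D_{ij}-g(\sigma,\xi_j,W_{ij})\}^2=o(k\sigma^2).$$
*If also $\sigma\to0$, the same holds with $-\sigma W_{ij}\psi'(\xi_j)$ in place of $g$.*

*Proof.* A row of $\mathbf D$ has at most $2k$ nonzero entries, which proves (a) for $\sigma\ge1$. Now let $\sigma\le M$ for a fixed $M$, and condition also on $\xi_j=x$ and $W_{ij}=w$.

Suppose $x>2+2M|w|$. Then $g=\psi'(x)=0$. Every $l$ with $\xi_l\le2$ and $W_{il}\ge0$ is counted in both $r_{ij}$ and $r^0_{ij}$. The number of such $l$ is binomial with mean $(e^2/2+o(1))k$, so $D_{ij}=0$ except with probability $e^{-ck}$. These values of $x$ contribute $O(ne^{-ck})$, which is negligible in both parts.

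Suppose $x\le2+2M|w|$. Write $r_{ij}-r_{ij}^0=\sum_{l\ne i,j}\delta_l$, where the variables
$$\delta_l=\mathbf 1(\zeta_{il}<\zeta_{ij})-\mathbf 1(\xi_l<x)$$
are i.i.d. If $\delta_l\ne0$, then $|\xi_l-x|\le2\sigma(|w|+|W_{il}|)$. By (3), $n\,\mathbb P(\delta_l\ne0)\le Ck\sigma e^{C|w|}$. Since $\phi$ is Lipschitz,
$$\mathbb E_\sigma(D_{ij}^2\mid x,w)\le C(\sigma^2+\sigma/k)e^{C|w|}.\tag{5}$$
Integrating over this range of $x$ against $kp_n$, and then over $w$, proves (a).

For (b), pass to a subsequence with $\sigma\to\sigma_0$. We have $|g|\le C\sigma(1+|w|)$. By (5) and dominated convergence, it suffices to show that $(D_{ij}-g)/\sigma\to0$ in conditional $L^2$ for fixed $x\ne0$ and $w$.

Given $W_{il}=w'$, the variable $\delta_l$ vanishes unless $\xi_l$ lies within $O(\sigma)$ of $x$. On that range, $\omega_l\to1$ uniformly and (3) applies. Hence
$$\frac nk\,\mathbb E(\delta_l\mid w')=e^{x+\sigma(w'-w)}-e^x+o(\sigma),$$
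and the left side is at most $C\sigma e^{C|w'|}$ in absolute value. We also have $\mathbb Ee^{\sigma W}=e^{\sigma^2/2}+o(\sigma)$ and $\operatorname{Var}\sum\delta_l=O(k\sigma)=o(k^2\sigma^2)$. Therefore
$$\frac{r_{ij}-r^0_{ij}}k=e^{x+\sigma^2/2-\sigma w}-e^x+o_{L^2}(\sigma),\tag{6}$$
while $r^0_{ij}/k\to e^x$ in probability.

If $\sigma_0>0$, the claim follows because $\phi$ is bounded and continuous. If $\sigma_0=0$, use that $\phi$ is continuously differentiable near $e^x\ne1$. Both $D_{ij}/\sigma$ and $g/\sigma$ then tend to $-w\psi'(x)$ in probability. By (6) and the Lipschitz bound, $D_{ij}^2/\sigma^2$ is uniformly integrable, so the convergence holds in $L^2$. ∎

**Lemma 5.** *Condition on the radii, and let $I,J$ be disjoint index sets. Let $\mathbf H$ be supported on $I\times J$, where $H_{ij}$ is a function of $W_{ij}$ with $\mathbb EH_{ij}=0$ and $\mathbb EH_{ij}^4\le C\alpha_i^2\beta_j^2$. Suppose that $\alpha_i,\beta_j\ge0$, $\max\alpha_i=o(\sum\alpha_i)$ and $\max\beta_j=o(\sum\beta_j)$. Then, with $s=\sum\alpha_i\sum\beta_j$,*
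$$\|\mathbf H\|^2=o_P(s),\qquad\|\mathbf H\|_F^2=\sum_{i,j}\mathbb EH_{ij}^2+o_P(s).$$

*Proof.* The second claim follows from pairwise independence and Chebyshev's inequality. For the first, expand
$$\mathbb E\operatorname{tr}(\mathbf H\mathbf H^{\sf T})^2=\sum_{i,i',j,j'}\mathbb EH_{ij}H_{i'j}H_{i'j'}H_{ij'} .$$
Terms with $i=i'$ or $j=j'$ total at most $C\sum\alpha_i^2(\sum\beta_j)^2+C(\sum\alpha_i)^2\sum\beta_j^2=o(s^2)$.

Any other term is the trace of a product of four integral operators on the sphere, with kernels depending only on the inner product. By the Funk–Hecke theorem, each operator is a scalar on every space of spherical harmonics. It vanishes on the constants, and all the other spaces have dimension at least $d$. Its operator norm is thus at most $d^{-1/2}$ times its Hilbert–Schmidt norm. So the term is at most $C\alpha_i\alpha_{i'}\beta_j\beta_{j'}/d$, and these terms total $O(s^2/d)$. ∎

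**Degrees.** By Lemma 4(a), $\|\mathbf D+\mathbf F\|_F^2=o_P(nk)$. Hence the vector of column sums of $\mathbf R/n$ is within $o_P(\sqrt k)$ of $(\phi(r_j/k))_j$ in Euclidean norm. On $\Omega$, the latter is within $o(\sqrt k)$ of $(\psi(\xi_j))_j$. Centering changes it by $O(k/\sqrt n)=o(\sqrt k)$. Thus
$$\Big\|\mathbf v-\frac{(\psi(\xi_j))_j}{\sqrt k\,\|\psi\|_\Lambda}\Big\|=o_P(1),\qquad\|\mathbf v\|_\infty=o_P(1).\tag{7}$$
In the notation of [4], this calculation shows that $r_1^2$ and $r_d^2$ are both of order $k/n$. Their condition $r_1\prec r_d$ therefore fails.

**The kernel $K$.** Let $\chi(x)=e^{x/2}\psi(x)$, with unitary Fourier transform $\hat\chi$. A Gaussian change of measure gives
$$e^{x/2}\,\mathbb E\psi(x+\sigma^2/2-\sigma N)=e^{-\sigma^2/8}\,\mathbb E\chi(x-\sigma N).$$
The Fourier transform of $e^{x/2}K(\sigma,x)$ is therefore
$$-\big(1-e^{-\sigma^2(t^2/2+1/8)}\big)\hat\chi(t).\tag{8}$$
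The function $\hat\chi$ is continuous and not identically zero, so the functions (8) are linearly independent for distinct $\sigma>0$. Thus the continuous kernel $K$ has infinite rank.

Put $\Psi(\sigma)=\int(1-e^{-\sigma^2(t^2/2+1/8)})|\hat\chi(t)|^2dt$. Since $\int\mathbb E\psi(x+\sigma^2/2-\sigma N)^2d\Lambda=\int\chi^2dx$, Plancherel's identity yields
$$\int\mathbb E\,g(\sigma,x,N)^2\,d\Lambda=2\Psi(\sigma),\qquad\int\operatorname{Var}g(\sigma,x,N)\,d\Lambda=\Psi(\sqrt2\,\sigma).$$
We have $0<\Psi(\sigma)\le C\bar\sigma^2$, because $\chi'\in L^2$. For $\nu<2$, it follows that $V=2\int\Psi\,d\mu$ is finite and positive. Rescaling $\sigma$ gives
$$\iint\operatorname{Var}g\,d\Lambda\,d\mu=2^{\nu/2-1}V,\qquad\iint K^2\,d\Lambda\,d\mu=(1-2^{\nu/2-1})V.\tag{9}$$

### S3. Proof of Theorem 1, part 1

Here $k\eta\to\infty$. Put
$$t_n=\frac{\min(\eta^{-1},\sqrt n)}{\log n},\qquad s=nk\eta^2\,\mathbb E(\rho_1^2;\rho_1\le t_n).$$
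The expectation is of order $1$ if $\nu>2$, and of order $\log n$ if $\nu=2$. In both cases $1+n\eta=o(s)$.

Let $I=\{i:\sqrt q<\rho_i\le t_n\}$ and $J=\{j:\xi_j\le0\}$. These sets are disjoint. Define $H_{ij}=-\sigma_iW_{ij}\psi'(\xi_j)$ on $I\times J$, and $H_{ij}=0$ elsewhere.

We claim that $\|\mathbf D-\mathbf H\|_F^2=o_P(s)$. Set $\sigma_-=\eta\max(\sqrt q,(k\eta)^{-1/2})$, so that $\sigma_-=o(\eta)$ and $k\sigma_-\to\infty$. There are three groups of rows.

- Rows with $\sigma_i\le\sigma_-$ contribute $O_P(nk\sigma_-^2+n\eta+1)=o_P(s)$, by Lemma 4(a).
- Rows with $\sigma_-<\sigma_i\le\eta t_n$ contribute $o_P(s)$, by Lemma 4(b). That lemma holds for every sequence, so it holds uniformly on this range.
- For the remaining rows, note that $\max\rho_i\le\sqrt n\log n$ with probability tending to one. The expectation $\mathbb E(\bar\sigma_1^2;\,t_n<\rho_1\le\sqrt n\log n)$ is $o(\eta^2)$ if $\nu>2$, and $O(\eta^2\log\log n)$ if $\nu=2$. Also $n\mathbb E\sigma_1=O(n\eta)$. Lemma 4(a) again gives $o_P(s)$.

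Apply Lemma 5 with $\alpha_i=\sigma_i^2$ and $\beta_j=\psi'(\xi_j)^2$. We have $\max\alpha_i\le\eta^2t_n^2=o(n\eta^2)$ and $\max\beta_j\le C$. By Chebyshev's inequality, both sums are asymptotic to their means, and their product is of order $s$. Thus $\|\mathbf H\|^2=o_P(s)$, and $\|\mathbf H\|_F^2\asymp s$ with probability tending to one.

Put $\mathbf S=(\mathbf H+\mathbf H^{\sf T})/2$, so that $\|\mathbf S\|_F^2=\|\mathbf H\|_F^2/2$. By (2), $\|\mathbf S-\Pi\mathbf S\|_F\le C\|\mathbf S\|=o_P(\sqrt s)$. Hence $\|\mathbf A-\mathbf S\|_F=o_P(\sqrt s)$, and $\|\mathbf A\|/\|\mathbf A\|_F\to0$ in probability. Lemmas 1 and 2, together with (7), complete the proof. ∎

### S4. Proof of Theorem 1, part 2

Put $\sigma_*=\max(\eta,k^{-2})$, and define
$$s_1=k\min(m,m^{2/\nu})\,\mathbf 1(\nu<2),\qquad s_2=m\sigma_*^{1-\nu}\,\mathbf 1(\gamma>2\lambda),\qquad s_3=\mathbf 1(\gamma>2\lambda).$$
These scales correspond to the three effects in Remark 2. Let $s=\max(s_1,s_2,s_3)$. If $\gamma\le2\lambda$, then $\nu<2$ and $s_1\ge cnk\eta^2\gg n/k$. So $s\ge1$ in all cases.

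We show that $\|\mathbf A\|_F^2=O_P(s)$ and that, along a subsequence, $\|\mathbf A\|^2\ge cs$ with probability bounded away from zero. Lemma 3 then gives the result.

Say that row $i$ *inverts* a pair $j,l$ if $\zeta_{ij},\zeta_{il}$ are in the opposite order to $\xi_j,\xi_l$. Put $\Delta=\sigma_*\log n$. When $\gamma>2\lambda$, we have $k\Delta\le n^{-c}$. On $\Omega$, a row with $\sigma_i\le5\sigma_*$ can invert a pair only if $|\xi_j-\xi_l|<\Delta$.

**Step 1: $\|\mathbf D+\mathbf F\|_F^2=O_P(s)$.** We use Lemma 4(a). Its term $n^{-2}$ and the matrix $\mathbf F$ contribute $O(1)$ in total.

A row with $\sigma_i>1/k$ contributes at most $Ck\bar\sigma_i^2$ in conditional mean.

- Suppose $\nu<2$. We have $\max\sigma_i\le Mm^{1/\nu}$ with probability at least $1-CM^{-\nu}$. Rows below this level contribute at most $Ckm\int_0^{Mm^{1/\nu}}\bar\sigma^2d\mu\le C_Ms_1$ in mean.
- Suppose $\nu\ge2$, so that $\gamma>2\lambda$. The total mean is at most $Cmk^{\nu-1}\log k=Cs_2(k\sigma_*)^{\nu-1}\log k=o(s_2)$.

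A row with $\sigma_i\le1/k$ contributes at most $C\sigma_i$ in conditional mean.

- Suppose $\gamma\le2\lambda$. The total mean is $O(n/k)=o(s_1)$.
- Suppose $\gamma>2\lambda$ and $\nu\le1$. The total mean is $O(m\log n)$. This is $O(1)$ if $m\le1/\log n$, and $O(s_1)$ otherwise.
- Suppose $\gamma>2\lambda$ and $\nu>1$. Rows with $\sigma_i>\sigma_*$ contribute at most $Cm\int_{\sigma_*}^\infty\sigma^{-\nu}d\sigma\le Cs_2$. If $\sigma_*=\eta$, the other rows contribute at most $Cn\eta\le Cs_2$.

It remains to treat the rows with $\sigma_i\le\sigma_*$ when $\sigma_*=k^{-2}$. Consider the points $\xi_j\le2$. With probability $1-O(k^3\Delta^2)\to1$, no three of them lie in an interval of length $2\Delta$. With probability at least $1-C\delta$, no two are within $\delta k^{-2}$ of each other.

On these events and $\Omega$, the squared norm of such a row is at most $Ck^{-2}$ times the number of pairs of these points that it inverts. By (3), the expected number of inverted pairs with gap at least $\delta k^{-2}$ is at most
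$$Ck^2\int_{\delta k^{-2}}^\infty e^{-t^2/(16\sigma_i^2)}dt\le C_\delta(k^2\sigma_i)^{\nu+1}.$$
Summing over the rows gives $C_\delta k^{-2}m\int_0^{k^{-2}}(k^2\sigma)^{\nu+1}d\mu=C_\delta s_2$. Since $M$ and $\delta$ are arbitrary, Step 1 follows.

**Step 2: the lower bound.** Let $\mathbf S$ be the symmetric part of $\mathbf D+\mathbf F$. If $I,J$ are disjoint and have size $o_P(n)$, then (2) and Step 1 give
$$\sum_{I\times J}(a_i+a_j)^2\le2(|I|+|J|)\|\mathbf a\|^2=o_P(s).$$
Consequently,
$$\|\mathbf A\|\ge\|\mathbf S_{I\times J}\|-o_P(\sqrt s).\tag{10}$$

Fix a nondegenerate compact interval $\mathcal X\subset(-\infty,0)$ such that, on a neighborhood of $\mathcal X$, the derivative $\psi'$ has constant sign and is bounded away from zero. After passing to a subsequence, one of the following four cases holds for all $n$.

*Case 1: $s=s_1$ and $m\to\infty$.* By (8), there is a nondegenerate compact rectangle on which $K$ has constant sign and $|K|\ge c$. Let $I$ and $J$ consist of the indices whose $\sigma_i$ and $\xi_j$ lie in its two sides. With probability tending to one, $|I|\asymp m=o(n)$ and $|J|\asymp k$.

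Put $G_{ij}=g(\sigma_i,\xi_j,W_{ij})$. By (4) and Lemma 4(b),
$$\|2\mathbf S_{I\times J}-\mathbf G_{I\times J}\|_F^2=o_P(s).\tag{11}$$
Given the radii, $\sum_{I\times J}G_{ij}$ has mean at least $c|I||J|$ in absolute value, and variance $O(|I||J|)$. So $\|\mathbf G_{I\times J}\|^2\ge cmk$ with probability tending to one. Now use (10).

*Case 2: $s=s_1$ and $m$ is bounded.* Put $\sigma_+=m^{1/\nu}$. Then $s\asymp k\sigma_+^2$, and $s\ge1$ forces $k\sigma_+\to\infty$. Take $I=\{i:\sigma_+\le\sigma_i\le2\sigma_+\}$ and $J=\{j:\xi_j\in\mathcal X\}$.

The size of $I$ is binomial with mean of order one. Hence (11) again holds, and $|I|=1$ with probability bounded away from zero.

For $x\in\mathcal X$ and bounded $\sigma$, we have $|g(\sigma,x,w)|\ge c\sigma$ whenever $|w-\sigma/2|\in[\epsilon,2\epsilon]$, for a small fixed $\epsilon$. By the law of large numbers, the single row of $\mathbf G_{I\times J}$ then has squared norm at least $ck\sigma_+^2$, with conditional probability tending to one. Now use (10).

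*Case 3: $s=s_3$.* Take $I=\{i:\xi_i<\min\mathcal X\}$ and $J=\{j:\xi_j\in\mathcal X\}$. On $\Omega$, both sets have size of order $k$. For $(i,j)\in I\times J$ we have $F_{ji}=0$, while the $F_{ij}$ have a common sign and absolute value at least $c/k$. Thus $\|\mathbf F_{I\times J}\|\ge c$.

Rows in $I\cup J$ have $\sigma_i\le\eta$. By Lemma 4(a), their total squared norm in $\mathbf D$ is $O_P(k^2\eta^2+k\eta+kn^{-2})=o_P(1)$. Now use (10).

*Case 4: $s=s_2$.* Define
$$I^+=\{i:4\sigma_*\le\sigma_i\le5\sigma_*\},\qquad I^-=\{i:\sigma_*/2\le\sigma_i\le\sigma_*\}.\tag{12}$$
With probability tending to one, both sets have size of order $s_2/\sigma_*\to\infty$. Trim them to the same size, and let $\boldsymbol\alpha$ equal $\pm1$ on $I^\pm$ and zero elsewhere.

Call $(j,l)$ a *good pair* if $\xi_j\in\mathcal X$, $\xi_l-\xi_j\in[\sigma_*,2\sigma_*]$, and no third point lies within $2\Delta$ of $\xi_j$. Good pairs are disjoint.

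The number of pairs with the first two properties has mean $a\asymp k^2\sigma_*\ge1$. Its second moment is at most $a^2+a+Ck^3\sigma_*^2\le Ca^2$. The expected number of these pairs that violate the third property is $O(ak\Delta)=o(a)$. By the Paley–Zygmund inequality, the number $n_{\rm p}$ of good pairs is at least $ck^2\sigma_*$ with probability bounded away from zero.

Let $\boldsymbol\beta$ equal $-1$ at $j$ and $+1$ at $l$ for each good pair, and zero elsewhere. On $\Omega$, every row $i\in I^\pm$ has $\{r_{ij},r_{il}\}=\{r_j,r_j+1\}$. The vectors $\boldsymbol\alpha$ and $\boldsymbol\beta$ have zero sums and disjoint supports. By (4), $2\boldsymbol\alpha^{\sf T}\mathbf A\boldsymbol\beta=\boldsymbol\alpha^{\sf T}\mathbf R\boldsymbol\beta$, and so
$$\boldsymbol\alpha^{\sf T}\mathbf A\boldsymbol\beta=\sum_{(j,l)\ \rm good}\Big\{\phi\Big(\frac{r_j}k\Big)-\phi\Big(\frac{r_j+1}k\Big)\Big\}\sum_i\alpha_i\,\mathbf 1(i\text{ inverts }j,l).$$
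The factors in braces have a common sign and order $1/k$.

Given the radii, the inversion probability is $\Phi(-(\xi_l-\xi_j)/(\sqrt2\sigma_i))+o(1)$ uniformly, where $\Phi$ is the normal distribution function. The ratio $(\xi_l-\xi_j)/\sigma_i$ is at most $1/2$ on $I^+$ and at least $1$ on $I^-$.

The right side above therefore has conditional mean at least $cn_{\rm p}|I^+|/k$ in absolute value. It is also bounded by $Cn_{\rm p}|I^+|/k$. It thus has this order with probability bounded away from zero. Since $\|\boldsymbol\alpha\|^2\|\boldsymbol\beta\|^2=4n_{\rm p}|I^+|$, on this event
$$\|\mathbf A\|^2\ge c\,n_{\rm p}|I^+|/k^2\ge cs_2 .$$
This completes the proof. ∎

### S5. Proofs of Theorem 2 and Corollary 1

The assumptions give $k\eta\to\infty$, $m\to\infty$ and $m=o(n)$. The claims about the $\kappa_l$ follow from (8) and (9).

Fix $M>1$. Let $I=\{i:1/M\le\sigma_i\le M\}$ and $J=\{j:|\xi_j|\le M\}$, which are disjoint for large $n$. The measures $m^{-1}\sum_I\delta_{\sigma_i}$ and $k^{-1}\sum_J\delta_{\xi_j}$ converge weakly, in probability, to the restrictions of $\mu$ and $\Lambda$. Put $G_{ij}=g(\sigma_i,\xi_j,W_{ij})$ on $I\times J$, and $G_{ij}=0$ elsewhere. We first show that
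$$\lim_{M\to\infty}\limsup_{n\to\infty}\frac{\mathbb E\|\mathbf D+\mathbf F-\mathbf G\|_F^2}{mk}=0.\tag{13}$$

For rows outside $I$, use Lemma 4(a) with $\bar\sigma\le k\bar\sigma^2+1/k$ and $n/k=o(mk)$. Their limiting contribution is at most $C\int_{[1/M,M]^c}\bar\sigma^2d\mu$. For rows in $I$, Lemma 4(b) and dominated convergence bound the limiting contribution by $C\iint_{|x|>M}\mathbb Eg^2\,d\Lambda\,d\mu$. Both bounds tend to zero as $M\to\infty$, which proves (13).

The symmetric part $\mathbf S$ of $\mathbf G$ is supported on $o_P(n)$ indices, so $\|\mathbf S\mathbf 1\|^2=o_P(n)\|\mathbf S\|_F^2$. By (2), $\|\mathbf S-\Pi\mathbf S\|_F^2=o_P(mk)$. Thus $\|\mathbf A-\mathbf S\|_F^2/(mk)\to0$ in probability, as $n\to\infty$ and then $M\to\infty$.

Write $\mathbf G=\mathbf H+\mathbb E(\mathbf G\mid\text{radii})$. Lemma 5 with $\alpha_i=\beta_j=1$ gives $\|\mathbf H\|^2=o_P(mk)$ and
$$\frac{\|\mathbf H\|_F^2}{mk}\to\varsigma_M^2:=\int_{1/M}^M\int_{-M}^M\operatorname{Var}g\,d\Lambda\,d\mu .$$
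By pairwise independence, $\|\mathbf G\|_F^2/(mk)$ converges to the corresponding integral of $\mathbb Eg^2$. It follows that $2\|\mathbf A\|_F^2/(mk)\to V$ in probability.

On $I\times J$, the conditional mean of $G_{ij}$ is $K(\sigma_i,\xi_j)+o(1)$, uniformly. Approximate $K$ uniformly on the rectangle by a polynomial $\sum_{l\le p}\pi_l(\sigma)\tilde\pi_l(x)$, closely enough that the $L^2$ error is at most $1/M$. Extend the factors by zero outside the sides of the rectangle. Apply Lemma 2 to the symmetric part of $\mathbf H/\sqrt{mk}$ and to the vectors
$$m^{-1/2}(\pi_l(\sigma_i))_i,\qquad k^{-1/2}(\tilde\pi_l(\xi_j))_j,\qquad\mathbf v .$$
Their inner products converge, by the convergence of the empirical measures and (7).

Let $\mathcal W_u$ and $\tilde{\mathcal W}_u$ be independent Gaussian white noises on $L^2(\mu)$ and $L^2(\Lambda)$, each with time correlation $\Gamma$. The resulting approximation to $(\mathbf e^{\sf T}\mathbf A\mathbf e/\sqrt{mk},\ \mathbf v^{\sf T}\mathbf e)$ converges in finite-dimensional distributions to
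$$\Big(\varsigma_MZ_w^*(u)+\sum_{l\le p}\mathcal W_u(\pi_l)\tilde{\mathcal W}_u(\tilde\pi_l),\ \ \frac{\tilde{\mathcal W}_u(\psi)}{\|\psi\|_\Lambda}\Big).$$

Every matrix $\mathbf B$ with zero diagonal satisfies $\mathbb E(\mathbf e^{\sf T}\mathbf B\mathbf e)^2\le2\|\mathbf B\|_F^2$. The map $\pi\otimes\tilde\pi\mapsto\mathcal W_u(\pi)\tilde{\mathcal W}_u(\tilde\pi)$ is an $L^2$ isometry. We may therefore let $M\to\infty$. Dividing the first coordinate by $\sqrt V$ and using (9) gives the stated limit, with $X_l=\mathcal W(f_l)$ and $\tilde X_l=\tilde{\mathcal W}(\tilde f_l)$.

The processes $\frac u{1-u}X_l(u)\tilde X_l(u)$ are orthogonal continuous martingales. By Doob's inequality, the limit has continuous paths. Lemma 1 then gives weak convergence, which proves Theorem 2.

The same approximation and Weyl's inequality show that the $l$th largest eigenvalue of $\mathbf A/\|\mathbf A\|_F$ tends to $\kappa_l/\sqrt2$ in probability. This justifies Remark 3.

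For the corollary, the characteristic function of $Z_w^{(\nu)}(u)$ is
$$\varphi(t)=\exp\big(-2^{\nu/2-1}t^2/2\big)\prod_l(1+\kappa_l^2t^2)^{-1/2}.$$
As $t\to\infty$, we have $-2t^{-2}\log\varphi(t)\to2^{\nu/2-1}$, which determines $\nu$.

The variable $Z_w^{(\nu)}(u)-\kappa_1X_1(u)\tilde X_1(u)$ is symmetric and independent of $X_1,\tilde X_1$. Hence, for $b\ge0$,
$$\mathbb P\big(Z_w^{(\nu)}(u)>b\big)\ge\tfrac12\,\Phi\big(-\sqrt{b/\kappa_1}\big)^2\ge ce^{-Cb}.$$
Gaussian concentration for the supremum gives $b_\alpha\le C\sqrt{\log(1/\alpha)}$. The scan statistic is at least $Z_w(\lfloor nu\rfloor)$ for any fixed $u\in(u_0,u_1)$, and the bound follows. ∎

### S6. Proof of Theorem 3

The coordinates, the truncation, the decomposition and (4) did not use smoothness. Put $s=nk\eta$. The matrix $\mathbf F$ now has $k$ nonzero entries, so $\|\mathbf F\|_F^2=k=o(s)$.

Let $x_i$ be the $k$th smallest of $\{\xi_l:l\ne i\}$. For $j\ne i$, put
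$$G_{ij}=\mathbf 1(\zeta_{ij}\le x_i)-\mathbf 1(\xi_j\le x_i).$$
The sets $\{j:r_{ij}<k\}$ and $\{j:\zeta_{ij}\le x_i\}$ are nested. Hence
$$\sum_j(D_{ij}-G_{ij})^2=\Big|\sum_jG_{ij}\Big|.\tag{14}$$

We have $x_i\to0$ in probability, and $|x_i|\le1$ except with probability $e^{-ck}$. Given $x_i\in[-1,1]$, the points below and above $x_i$ form two i.i.d. samples. By (3), their intensities at $x$ are at most $Cke^x$. When $x_i\to0$ and $x\to0$, both intensities are $(1+o(1))k$.

For $\sigma_i\le1$, a nonzero $G_{ij}$ requires $|\xi_j-x_i|\le2\sigma_i|W_{ij}|$. Thus $\mathbb E_\sigma\sum_j|G_{ij}|\le C(k\sigma+1)$ for $\sigma\le1$. By (14), the same bound holds for $\mathbb E_\sigma\sum_jD_{ij}^2$, and for this sum it is trivial when $\sigma>1$. Since $\nu>1$, we have $\mathbb E\sigma_1\le C\eta$. Therefore $\|\mathbf A\|_F^2=O_P(s)$.

Now let $\sigma\in[\eta/2,5\eta]$. Apart from the point at $x_i$, the numbers of entries $+1$ and $-1$ in row $i$ of $\mathbf G$ are conditionally binomial. Both means are $k\sigma(\mathbb E\max(W,0)+o(1))$ when $x_i\to0$, and both are $O(k\sigma)$ when $|x_i|\le1$. Since $k\eta\to\infty$, the expectation of (14) is $o(k\eta)$, uniformly in such $\sigma$.

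Define $I^\pm$ and $\boldsymbol\alpha$ as in (12), with $\sigma_*=\eta$. On $\Omega$, all rows in $I^\pm$ have $x_i=x_*$, the $k$th smallest of all the $\xi_j$. Let
$$J^\pm=\{j:\pm(\xi_j-x_*)\in[\eta,2\eta]\}.$$
Trim these sets to the same size, and let $\boldsymbol\beta$ equal $\pm1$ on $J^\pm$ and zero elsewhere. With probability tending to one, $|I^\pm|\asymp n$ and $|J^\pm|\asymp k\eta$, so $\|\boldsymbol\alpha\|^2\|\boldsymbol\beta\|^2\asymp s$. By (4) and (14),
$$2\boldsymbol\alpha^{\sf T}\mathbf A\boldsymbol\beta=\boldsymbol\alpha^{\sf T}\mathbf G\boldsymbol\beta+o_P(s).$$

Given the radii, $\beta_jG_{ij}$ is an indicator with mean $\Phi(-|\xi_j-x_*|/\sigma_i)+o(1)$. This mean is at least $\Phi(-1/2)-o(1)$ on $I^+$, and at most $\Phi(-1)+o(1)$ on $I^-$. By pairwise independence, $\boldsymbol\alpha^{\sf T}\mathbf G\boldsymbol\beta\ge cs$ with probability tending to one. Hence $\|\mathbf A\|^2\ge cs$ with probability tending to one, and Lemma 3 completes the proof. ∎
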